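# Relaxation of the energy density in infinite Haar-Ising lattices at large local dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Haar-Ising model is a lattice Hamiltonian whose bonds are independent random matrices that square to one. At large local dimension $q$, its energy dynamics has been solved for two bonds, while extended systems have been studied numerically. We treat the infinite lattice $\mathbb Z^d$ for every $d\ge1$. At $q=\infty$ and infinite temperature, we prove that the dynamics is weakly mixing on the algebra generated by the bonds, so energy does not localize. As a consequence, the time-averaged square of the energy correlator vanishes when $q$, the system size and the averaging time tend to infinity in any order. For finite rings, and for open chains with at least four bonds, we prove at $q=\infty$ that the density of states is absolutely continuous and that every conserved element of the bond algebra is a function of the Hamiltonian. We obtain no rate of decay, and diffusion remains open.

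## I. Introduction

A generic interacting lattice system is expected to carry away any energy injected locally. Proving this requires ruling out every conserved operator that could store the energy, including operators with long tails. Strictly local conservation laws can be excluded algebraically in many spin models, but that method relies on a finite support [1].

Random matrices provide models in which more can be computed. Bellitti, Morampudi and Laumann treated a sum of two random matrices without spatial structure [2]. Chalker and Hahn obtained a Markov process for the energy in a chain of weakly coupled random matrices [3].

Our starting point is the Haar-Ising (HI) model of Pollock, Kroth, Pagliaroli, Iadecola and Riddell [4]. They proved that two overlapping bonds thermalize at large $q$, with autocorrelator $\frac12+J_1(4t)/4t$. They also observed relaxation to $1/z$ for $z$ mutually overlapping bonds, and found no numerical sign of localization in a $q=2$ chain. The sequel [5] mapped a ring of $L$ bonds to hopping on a Coxeter group and observed numerically that the correlators approach $1/L$. Here we extend the proof of thermalization, in a time-averaged form, to rings of every length and to the infinite lattice.

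### A. The Haar-Ising model at large $q$

Let $B$ be a set of bonds joining sites of even dimension $q$. Write $j\sim k$ if two distinct bonds share a site, and put $\partial j=\{k:k\sim j\}$. We call $(B,\sim)$ the overlap graph. For finite $B$ the Hamiltonian is
$$H=\sum_{j\in B}h_j .$$
Each $h_j$ acts on the two sites of $j$. It is a fixed traceless matrix with eigenvalues $\pm1$, conjugated by an independent Haar unitary. We write $\langle\cdot\rangle$ for the averaged normalized trace.

Let $W$ be the right-angled Coxeter group with generators $s_j$, $j\in B$. Its relations are $s_j^2=1$, and $s_js_k=s_ks_j$ whenever $j$ and $k$ are disjoint. Let $M$ be its von Neumann algebra, with canonical trace $\tau$ and norm $\|x\|_\tau=\tau(x^*x)^{1/2}$. By [6, Theorem 7(2)], every fixed word satisfies
$$\lim_{q\to\infty}\langle h_{j_1}\cdots h_{j_n}\rangle=\tau(s_{j_1}\cdots s_{j_n}). \tag{1}$$
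Thus $H$ is replaced by the hopping operator $\Delta=\sum_js_j$, as in [5].

### B. Energy dynamics

The energy correlator is $C_{ij}(t)=\langle e^{itH}h_ie^{-itH}h_j\rangle$. At $q=\infty$ it becomes $\tau(\alpha_t(s_i)s_j)$, where $\alpha_t(x)=e^{it\Delta}xe^{-it\Delta}$.

We use the Lieb–Robinson bound [7] in the following form. Deleting all bonds farther than $n$ from $j$ changes the evolved $h_j$, in norm, by an amount that tends to zero as $n\to\infty$. This is uniform in $q$, in the volume, and for bounded $t$. The proof uses only that the terms have norm one and that disjoint terms commute, so it applies equally to the $s_j$. It therefore defines a $\tau$-preserving flow $\alpha_t$ on $M$ when $B$ is the set of all nearest-neighbor bonds of $\mathbb Z^d$. An element of $M$ is *conserved* if this flow fixes it.

### C. Summary and organization of results

**Theorem 1.** *Let $B$ be the set of nearest-neighbor bonds of $\mathbb Z^d$, $d\ge1$. Every conserved element of $M$ is a scalar, and for all $x,y\in M$,*
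$$\lim_{T\to\infty}\frac1T\int_0^T\big|\tau(\alpha_t(x)y)-\tau(x)\tau(y)\big|^2dt=0 .$$

For the random matrices themselves, $q$ need not be sent to infinity first.

**Corollary 2.** *For the HI model on the torus $(\mathbb Z/L)^d$,*
$$\lim_{q,L,T\to\infty}\ \max_{i,j}\ \frac1T\int_0^T|C_{ij}(t)|^2dt=0,$$
*with no relation imposed between $q$, $L$ and $T$. Moreover, for any orthonormal eigenbasis $|n\rangle$ of $H$, we have $\mathbb E\,q^{-L^d}\sum_n\langle n|h_j|n\rangle^2\to0$ as $q,L\to\infty$.*

**Theorem 3.** *Let $B$ be finite, with connected overlap graph. Suppose this graph contains an odd cycle, or is bipartite with at least two bonds in each class. Then $\Delta$ has purely absolutely continuous spectrum, and every conserved element of $M$ is a function of $\Delta$. If the graph is also vertex-transitive, then*
$$\lim_{T\to\infty}\lim_{q\to\infty}\frac1T\int_0^TC_{ij}(t)\,dt=\frac1{|B|}.$$

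Theorem 3 covers all rings with $L\ge3$ and all open chains with at least four bonds. For mutually overlapping bonds, its statement about conserved elements is the known maximality of the radial subalgebra [8]. A quantitative form of absolute continuity enters as a hypothesis in the quantum mixing theorems of [9].

The proofs cut the Cayley graph of $W$ along a reflection wall (Sec. II). To a conserved projection we attach an operator-valued density of states at each wall, and we show that its support is unchanged when the wall is moved by two bonds (Sec. III). Moving the wall to infinity gives Theorem 1 (Sec. IV). Finite systems are treated in Sec. V.

Several ingredients are borrowed. Half-space projections with small commutators go back to Julg and Valette [10], and underlie the Hilbert transforms of [11, 12]. The identities (8) and (9) are a form of Voiculescu's operator-valued subordination [13]. The orthogonality (12) is modeled on the Aronszajn–Donoghue theory of rank-one perturbations [14].

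## II. Hopping across a wall

In Secs. II and III, $B$ is either finite or the set of bonds of $\mathbb Z^d$.

### A. Adjoining the Hamiltonian

In infinite volume $\Delta$ is only a formal sum. To obtain a resolvent we pass to the crossed product $\mathcal M=M\rtimes_\alpha\mathbb R$ [15, Ch. X]. It is generated by $M$ and a unitary group $e^{itK}$ implementing $\alpha_t$. The dual action $\theta_\omega$ fixes $M$ and sends $K$ to $K+\omega$. There is a faithful normal semifinite $\theta$-invariant trace with
$$\operatorname{Tr}(\varphi(K)x)=\tau(x)\int\varphi(\omega)\,d\omega,\qquad x\in M. \tag{2}$$
The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to this trace.

For finite $I\subset B$, let $W_I$ and $M_I$ be generated by the $s_k$ with $k\notin I$. The operator $K_I=K-\sum_{k\in I}s_k$ implements the dynamics with the bonds in $I$ removed, and it also satisfies (2). It differs from $K$ by the cocycle
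$$V_t=e^{itK}e^{-itK_I}=1+it\sum_{k\in I}s_k+o(t)\ \in M. \tag{3}$$
Let $\mathcal M_I$ be generated by $M_I$ and $e^{itK_I}$. These algebras decrease as $I$ grows.

Every $\xi\in L^2(\mathcal M)$ has a Fourier representation
$$\xi=\int e^{itK_I}\xi(t)\,dt,\qquad \xi(\cdot)\in L^2(\mathbb R;\ell^2(W)). \tag{4}$$
The trace-preserving conditional expectation $E_I$ onto $\mathcal M_I$ restricts $\xi(t)$ to $W_I$. It commutes with $\theta$, and on $M$ it is the usual expectation onto $M_I$.

We use the following facts about measurable operators [16]. Put
$$\mu_\kappa(y)=\inf\{\|yf\|: f\text{ a projection},\ \operatorname{Tr}(1-f)\le\kappa\}.$$
A family converges to zero, or is bounded, *in measure* if $\mu_\kappa$ does so for every $\kappa>0$. The measurable operators form a complete topological $*$-algebra $\mathfrak S$, on which $\|\cdot\|_1$ is lower semicontinuous (Fatou's lemma). Those with $\mu_\kappa\to0$ as $\kappa\to\infty$ form an ideal $\mathfrak S_0$. We write $\operatorname{rs}(y)$ for the right support of $y$, so $yy'=0$ exactly when $\operatorname{rs}(y)y'=0$.

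Set $R(z)=(z-K)^{-1}$ and $r=R(i)$. Unless stated otherwise, functions of $z$ are evaluated at $z=i\eta$, and limits are taken as $\eta\downarrow0$. Put $\delta=\eta R^*R=-\operatorname{Im}R$. By (2),
$$\|\sqrt\eta\,xR\|_2=\|\sqrt\eta\,Rx\|_2=\sqrt\pi\,\|x\|_\tau,\qquad x\in M. \tag{5}$$

**Lemma 4.** *Let $\Phi$ be an analytic $\mathcal M_I$-valued function on the upper half-plane, with $\operatorname{Im}\Phi\le0$ and $\theta_\omega\Phi(z)=\Phi(z-\omega)$. Suppose that $\|\Phi(i\eta)\|_2\to0$ and $\limsup\operatorname{Tr}(-\operatorname{Im}\Phi(i\eta))\le C$ as $\eta\to\infty$. Then $\mu_\kappa(\Phi(i\eta))\le4C/\kappa$ for all $\kappa,\eta>0$. As $\eta\downarrow0$, $\Phi$ converges in measure, and $w^*(-\operatorname{Im}\Phi)w$ converges in $L^1$, where $w=(1+i\Phi)^{-1}$.*

The proof is in Appendix A. The lemma applies to $E_I(x^*R(z)x)$. By polarization, $E_I(xRy)$ has a boundary value in $\mathfrak S_0$ for all $x,y\in M$, and its $\mu_\kappa$ is $O(1/\kappa)$ uniformly in $\eta$.

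### B. Half-spaces

Fix a bond $j$, and drop the index when possible. We need three algebras,
$$\mathcal N_j=\mathcal M_{\partial j\cup\{j\}},\qquad \mathcal S_j=\mathcal M_{\partial j},\qquad \mathcal V_j=\mathcal M_{\{j\}} .$$
Note that $\mathcal S_j\subset\mathcal V_k$ when $j\sim k$. The element $s=s_j$ commutes with $\mathcal N$, and $\mathcal S=\mathcal N\oplus\mathcal Ns$. Hence
$$E_{\mathcal N}(sy)=E_{\mathcal N}(ys),\qquad E_{\mathcal S}(y)=E_{\mathcal N}(y)+E_{\mathcal N}(ys)s .$$
Let $\sigma=\sigma_j$ be the automorphism of $\mathcal M$ that fixes $\mathcal V$ and sends $s$ to $-s$.

Let $\Lambda=W_{\partial j\cup\{j\}}$, and let $X=X_j$ consist of the elements of $W$ having no reduced word that ends in $s$. A word is reduced unless two equal letters can be brought together by commutations, and any two reduced words for the same element differ by commutations [17]. This gives four facts.

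- **(W1)** $W_{\{j\}}\subset X$, $X\Lambda=X$ and $Xs=X^c$.
- **(W2)** $\gamma$ and $s_k\gamma$ lie on opposite sides exactly when $k=j$ and $\gamma\in\Lambda\cup\Lambda s$.
- **(W3)** $X^c\gamma\cap X^c=\emptyset$ for $\gamma\in W_{\{j\}}\setminus\Lambda$.
- **(W4)** $X_j^c\cap X_k^c=\emptyset$ for $j\sim k$.

Let $P=P_j$ be the projection on $L^2(\mathcal M)$ that restricts $\xi(t)$ in (4) to $X$, for any $I\ni j$. By (W2), restriction to $X$ commutes with left multiplication by $M_{\{j\}}$. So $P$ does not depend on $I$, and it commutes with left multiplication by $\mathcal V$. Together with (W1), this shows that $P$ commutes with right multiplication by $\mathcal N$, and that $P(\xi s)=((1-P)\xi)s$.

Write $e$ for $E_{\mathcal N}$ viewed as a projection on $L^2(\mathcal M)$, and let $K$ and $s$ act on the left. Taking $I=\partial j\cup\{j\}$ in (4), (W2) gives
$$[K,P]=[s,P]=se-es. \tag{6}$$
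If $\xi$ and $\zeta$ lie in the range of $P$, then
$$E_{\mathcal S}(\xi^*\zeta)=E_{\mathcal N}(\xi^*\zeta)=E_{\mathcal V}(s\xi^*\zeta s). \tag{7}$$
Indeed, for $n\in\mathcal N$ we have $\xi n\perp\zeta s$ by (W1). We also have $\xi sn\perp\zeta s\gamma$ for $\gamma\in W_{\{j\}}\setminus\Lambda$ by (W3).

### C. The half-space Green's function

Let $K^P$ be the compression of $K$ to the range of $P$. It is self-adjoint because $P$ commutes with $K-s$. The operator $e(z-K^P)^{-1}e$ commutes with right multiplication by $\mathcal N$. On $L^2(\mathcal N)$ it is therefore left multiplication by an element $\Sigma(z)\in\mathcal N$. Put
$$u=1-s\Sigma,\qquad \Psi=Ru,\qquad G=E_{\mathcal S}(R),\qquad g=E_{\mathcal V}(R).$$

For $n\in L^2(\mathcal N)$, Eq. (6) gives $(z-K)(z-K^P)^{-1}n=un$. Thus $\Psi n=(z-K^P)^{-1}n$. It follows that
$$P\Psi=\Psi,\qquad E_{\mathcal S}(\Psi)=\Sigma,\qquad -\operatorname{Im}\Sigma=\eta E_{\mathcal N}(\Psi^*\Psi).$$
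The middle identity, together with its adjoint at $\bar z$, gives
$$\Sigma=Gu,\qquad u^{-1}=1+sG. \tag{8}$$
Next, $R(z-K_{\{j\}}-\Sigma)=1+\Psi s$ and $E_{\mathcal V}(\Psi s)=0$. Hence
$$g=(z-K_{\{j\}}-\Sigma)^{-1},\qquad R=(1+\Psi s)g. \tag{9}$$

Lemma 4 applies to $\Sigma$. Covariance under $\theta$ follows from (8), and the conditions at large $\eta$ follow from $\eta\|\Psi\|_2^2\le\pi(1+1/\eta)^2$. So $\Sigma$, $G$ and $g$ have boundary values in $\mathfrak S_0$, and the boundary value of $u$ is invertible in $\mathfrak S$.

### D. Observables do not move outgoing waves across the wall

For $\xi\in L^2(\mathcal M)$ put
$$\|\xi\|_{(\kappa)}=\inf\{\|\xi f\|_2: f\in\mathcal N\text{ a projection},\ \operatorname{Tr}(1-f)\le\kappa\}.$$
Call a family $\xi_\eta$ *tame* if $\limsup\|\xi_\eta\|_{(\kappa)}<\infty$ for every $\kappa>0$. Call it *negligible* if all these limits are zero.

Both classes are vector spaces. They are stable under $P$, under left multiplication by $M$, and under right multiplication by $s$. They are also stable under right multiplication by families in $\mathcal N$ that are bounded in measure, because
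$$\|\xi n\|_{(\kappa+\kappa')}\le\|\xi\|_{(\kappa)}\,\mu_{\kappa'}(n).$$
To see this inequality, intersect a spectral projection of $|n|$ with the kernel of $(1-f)n$.

If $\xi$ is tame and $\zeta$ is negligible, then the expectations of $\xi^*\zeta$ onto $\mathcal N$, $\mathcal S$ and $\mathcal V$ tend to zero in measure. This follows from $\|fE(\xi^*\zeta)f'\|_1\le\|\xi f\|_2\|\zeta f'\|_2$.

**Lemma 5.** *For every $x\in M$, the family $\sqrt\eta\,[P,x]\xi$ is negligible when $\xi$ is $R$, $R^*$, $Rs$, $R^*s$ or $\Psi$.*

*Proof.* It suffices to treat $R$. The proof for $R^*$ is the same, and the other cases follow by right multiplication.

If $x\in W$, then by (6) the operator $[P,x]$ is a finite sum of terms $\pm\gamma e\gamma'$ with $\gamma,\gamma'\in W$. The family $E_{\mathcal N}(\gamma'R)$ is tame, since its $\mu_\kappa$ is $O(1/\kappa)$. Multiplying by $\sqrt\eta$ makes it negligible.

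For general $x$, write $u^{-1}=n_0+sn_1$ with $n_0,n_1\in\mathcal N$ bounded in measure. Then $PR=\Psi n_0=Rn_0-Rs\Sigma n_0$. So (5) gives
$$\limsup\|\sqrt\eta\,[P,y]R\|_{(\kappa)}\le C_\kappa\|y\|_\tau,\qquad y\in M.$$
Now approximate $x$ in $\|\cdot\|_\tau$ by linear combinations of group elements. ∎

## III. Density of states of a conserved projection

Let $p\in M$ be a conserved projection, so that $p$ commutes with $K$. Define
$$\rho_j(p)=\lim E_{\mathcal S_j}(\delta p),\quad \rho'_j(p)=\lim E_{\mathcal V_j}(\delta p),\quad \Gamma_j(p)=\lim\eta E_{\mathcal N_j}(\Psi^*p\Psi).$$
These limits exist in measure by Lemma 4. For the last one, expand $\eta\Psi^*p\Psi=u^*\delta pu$. All three are positive, and $\rho_j(p)\in L^1$ by Fatou's lemma. Denote their supports by $a_j(p)$, $a'_j(p)$ and $Q_j(p)$.

### A. Factorization and orthogonality

**Lemma 6.** *With $u$ and $g$ denoting boundary values,*
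$$u^*\rho_j(p)u=\Gamma_j(p), \tag{10}$$
$$\rho_j'(p)=g^*\Gamma_j(p)g, \tag{11}$$
$$a_j(p)\,\sigma_j\big(a_j(1-p)\big)=0. \tag{12}$$

*Proof.* By Lemma 5, $\sqrt\eta\,(1-P)(p\Psi)$ is negligible. We may therefore replace $p\Psi$ by $P(p\Psi)$ and apply (7). This shows that $\eta E_{\mathcal S}(\Psi^*p\Psi)$ and $\eta E_{\mathcal V}(s\Psi^*p\Psi s)$ both converge to $\Gamma_j(p)$. The first statement is (10).

For (11), insert $R=(1+\Psi s)g$ into $\eta E_{\mathcal V}(R^*pR)$. The extra terms vanish in the limit, because $E_{\mathcal V}(p)$ and $E_{\mathcal V}(p\Psi s)=E_{\mathcal V}(pRs)-E_{\mathcal V}(pR)\Sigma$ are bounded in measure and carry a factor $\eta$.

For (12), let $\Pi_\pm=(1\pm s)/2$, $\xi=\delta p\Pi_\pm$ and $\zeta=\delta(1-p)\Pi_\mp$. Equation (6) gives
$$E_{\mathcal N}\big((K\xi)^*P\zeta\big)-E_{\mathcal N}\big(\xi^*P(K\zeta)\big)=\pm2E_{\mathcal N}(\xi^*)E_{\mathcal N}(\zeta). \tag{13}$$
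We have $\delta=(R^*-R)/2i$ and $K\delta=-\eta(R+R^*)/2$. So the left side is a fixed linear combination of terms
$$\eta E_{\mathcal N}\Big((pR_1\Pi_\pm)^*P\big((1-p)R_2\Pi_\mp\big)\Big),\qquad R_1,R_2\in\{R,R^*\}.$$
Lemma 5 lets us move $1-p$ through $P$, where it meets $p$. Hence (13) tends to zero in measure.

Finally, $E_{\mathcal S}(y)=2\sum_\pm\Pi_\pm E_{\mathcal N}(y\Pi_\pm)$, and $\sigma$ exchanges $\Pi_+$ and $\Pi_-$. We conclude that $\rho_j(p)\sigma(\rho_j(1-p))=0$, which gives (12). ∎

### B. Moving the wall

Supports can only grow when more bonds are averaged out:
$$\operatorname{supp}\lim E_I(\delta p)\le\operatorname{supp}\lim E_{I'}(\delta p)\qquad(I\subset I'). \tag{14}$$
To prove this, let $f\in\mathcal M_{I'}$ be a projection of finite trace orthogonal to the right side. Then $fE_{I'}(\delta p)f\to0$ in measure. So there are projections $f_\eta\le f$ in $\mathcal M_{I'}$ with $\operatorname{Tr}(f-f_\eta)\to0$ and $\operatorname{Tr}(f_\eta\delta p)\to0$. Hence $f_\eta E_I(\delta p)f_\eta\to0$ in $L^1$, and $f$ is orthogonal to the left side.

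In particular, $a'_k\le a_j$ for $j\sim k$. The central step of the paper is that equality holds.

**Proposition 7.** *If $j\sim k$, then $a_j(p)=a'_k(p)$. Consequently $a_j(p)=a_{j'}(p)$ whenever $j$ and $j'$ are joined by a walk of even length.*

*Proof.* We first record two resolvent identities. Let $m=\sum_{l\in\partial j}s_l$ and $r'=(i-K_{\partial j})^{-1}=r(1-mr')$. For nonreal $z$,
$$g=r\big(1+(i-z-s+\Sigma)g\big),\qquad G=r'\big(1+E_{\mathcal S}((i-z+m)R)\big).$$
For the rest of the proof, all symbols denote boundary values. Take $z=\pm i\eta\to0$, and use (8) and $[s,r']=0$. At every bond we obtain
$$g,\ g^*\in r(1+\mathfrak S_0),\qquad s\Sigma^*\in r\mathfrak S. \tag{15}$$
The first identity also shows that $gy=0$ implies $ry=0$, and hence $y=0$. The same is true of $g^*$.

By Lemma 6, $a_j=\operatorname{rs}(Q_ju_j^{-1})$ and $a'_k=\operatorname{rs}(Q_kg_k)$. In particular $a_ju_jQ_j^\perp=0$, where $Q^\perp=1-Q$. The inequalities $a'_k\le a_j$ and $a'_j\le a_k$ therefore give
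$$Q_k\,g_ku_j\,Q_j^\perp=0,\qquad Q_k^\perp\,u_k^*g_j^*\,Q_j=0,$$
where we took an adjoint in the second relation. Define
$$A=g_ku_jQ_j^\perp+u_k^*g_j^*Q_j .$$
Its two summands are $Q_k^\perp A$ and $Q_kA$. Thus $Ay=0$ implies $Q_j^\perp y=Q_jy=0$, so $A$ is injective. By (15), $A=r(1+c)$ with $c\in\mathfrak S_0$.

The Fredholm alternative now shows that $1+c$ is invertible in $\mathfrak S$. Indeed, write $c=c_1+c_2$, where $\|c_1\|\le\frac12$ and $c_2$ has supports of finite trace. Then $1+c=(1+c_1)(1+c_3)$, with $c_3=fc_3f$ for some projection $f$ of finite trace. The operator $f+c_3$ is injective and affiliated with the finite algebra $f\mathcal Mf$, so it has a measurable inverse there. Hence $A\mathfrak S=r\mathfrak S$.

By (15) we can now solve $g_k(1-a_k')=Ay$ with $y\in\mathfrak S$. Multiplying by $Q_k$ gives $u_k^*g_j^*Q_jy=0$, so $Q_jy=0$. Then $Ay=g_ku_jy$, and cancelling $g_k$ gives $1-a_k'=u_jy$. It follows that
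$$Q_ju_j^{-1}(1-a'_k)=Q_jy=0,$$
which says that $a_j\le a'_k$. ∎

### C. Frozen bonds

Boundary values do not detect singular spectrum, so we need a way to show that they are nonzero. Let $\xi=\sqrt\eta\,pR$, for which $\|\xi\|_2^2=\pi\tau(p)$, and let $F_j=2P_j-1$. Call $j$ *frozen* for $p$ if there are contractions $n_\eta\in\mathcal N_j$ with $\|\xi s_j-\xi n_\eta\|_2\to0$.

**Lemma 8.** *Suppose that every bond is frozen for $p$.*

*(a) If $j\sim k$, then $\|(F_j+F_k)\xi\|_2\to0$.*

*(b) Let $j,j'$ be disjoint bonds joined by a walk of even length. Let the finite set $I$ contain both of them and their neighbors. Then $\tau(pV_ts_j)=0$ for all $t$.*

*Proof.* Write $\approx$ for equality up to $o(1)$. Since $n=n_\eta$ is a contraction and $\|\xi n\|_2\approx\|\xi\|_2$, we have $\xi nn^*\approx\xi$. Therefore
$$\langle\xi,F\xi\rangle=-\langle\xi s,F(\xi s)\rangle\approx-\langle\xi n,(F\xi)n\rangle\approx-\langle\xi,F\xi\rangle .$$
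So $\langle\xi,F_j\xi\rangle\to0$ for every $j$. By (W4), $(F_j+F_k)/2$ is a projection when $j\sim k$. This proves (a).

For (b), part (a) gives $F_j\xi\approx F_{j'}\xi$. Both $F_j$ and $F_{j'}$ commute with right multiplication by $U=e^{itK_I}$. Right multiplication by $s_j$ commutes with $F_{j'}$ and anticommutes with $F_j$. Hence
$$\langle\xi U,\xi s_j\rangle=\langle(F_{j'}\xi)U,(F_{j'}\xi)s_j\rangle\approx\langle(F_j\xi)U,(F_j\xi)s_j\rangle=-\langle\xi U,\xi s_j\rangle,$$
so this inner product tends to zero. By (2) and $[U,s_j]=0$, it equals
$$\operatorname{Tr}(\delta e^{-itK}pV_ts_j)=\pi e^{-\eta|t|}\,\tau(pV_ts_j).\qquad∎$$

Frozen bonds will come from the Cayley transform of $\Sigma$. Put $w=(1+i\Sigma)^{-1}$ and $v=(1-i\Sigma)w$. Since $\operatorname{Im}\Sigma\le0$, $v$ is a contraction in $\mathcal N$. Direct multiplication gives $v+is=uw(1+is)$, so
$$\xi(v+is)=\sqrt\eta\,p\Psi w(1+is). \tag{16}$$
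By Lemma 4, the family
$$\eta E_{\mathcal N}\big((\Psi w)^*\Psi w\big)=w^*(-\operatorname{Im}\Sigma)w \tag{17}$$
converges in $L^1$.

## IV. Energy relaxation in the infinite lattice

Let $B$ be the set of bonds of $\mathbb Z^d$, and let $\beta$ be the unit translation along the first axis. It acts on $\mathcal M$ and fixes $K$. All the constructions above are covariant under it.

A walk from $j$ to $\beta j$, followed by its own translate, has even length. So Proposition 7 gives
$$a_j(\beta^{2n}p)=\beta^{2n}a_j(p). \tag{18}$$

### A. The total support

By (18), $a_j(1)r$ is a $\beta^2$-invariant vector in $L^2(\mathcal M)$. Every element of $W$ other than the identity has an infinite orbit under $\beta^2$. Equation (4) with $I=\emptyset$ then shows that $a_j(1)$ is a function of $K$. In particular it is $\beta$-invariant.

It follows that $\chi=a_j(1)$ does not depend on $j$. For $d=1$ this holds because $\beta$ acts transitively on bonds. For $d\ge2$ the overlap graph contains a triangle, so any two bonds are joined by a walk of even length.

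Since $\chi$ lies in every $\mathcal S_j$, it commutes with every $s_j$, so it is central in $\mathcal M$. It also lies in every $\mathcal V_j$, so every $\sigma_j$ fixes it.

We claim that $\chi\ne0$. Otherwise $\Gamma_j(1)=0$ for all $j$ by (10). Then (17) tends to zero in measure, and hence in $L^1$. By (16), every bond is frozen for $p=1$, with $n_\eta=iv$. Apply Lemma 8(b) to the two outer bonds of three consecutive collinear bonds. It gives $\tau(V_ts_j)=0$, whereas (3) gives $\tau(V_ts_j)=it+o(t)$. This proves the claim.

By (2), it follows that
$$\chi x=0,\ x\in M\quad\Longrightarrow\quad x=0. \tag{19}$$

### B. Conserved quantities are trivial

Let $p$ be a conserved projection. Fix $j$ and put $a=a_j(p)$. We first show that
$$\chi p\le a. \tag{20}$$

Put $p_n=\beta^{2n}p$, $a^{(n)}=\beta^{2n}a$, $\tilde p_n=E_{\mathcal S}(p_n)\in M$ and $\rho=\rho_j(1)$. Approximating $p$ by linear combinations of group elements shows that $\|p_n-\tilde p_n\|_\tau\to0$. By (5),
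$$\|\tilde p_n\delta\tilde p_n-p_n\delta p_n\|_1\le2\pi\|p_n-\tilde p_n\|_\tau$$
for all $\eta$. Applying $E_{\mathcal S}$ and Fatou's lemma gives
$$\|\tilde p_n\rho\tilde p_n-\rho_j(p_n)\|_1\to0\qquad(n\to\infty).$$

By (18), $\rho_j(p_n)$ has support $a^{(n)}$. Hence $\|(1-a^{(n)})\tilde p_n\rho^{1/2}\|_2\to0$. Since $\rho^{1/2}\mathcal M$ is dense in $\chi L^2(\mathcal M)$, the contractions $(1-a^{(n)})\tilde p_n\chi$ tend to zero strongly. Apply them to the vector $r$, and use (5) to replace $\tilde p_n$ by $p_n$. This gives
$$\|(1-a^{(n)})p_n\chi r\|_2\to0 .$$
But $\beta$ fixes $\chi r$, so this norm equals $\|(1-a)p\chi r\|_2$ for every $n$. As $r$ has dense range, (20) follows.

In the same way, $\chi(1-p)\le b$, where $b=a_j(1-p)$. Since $a\,\sigma(b)=0$ by (12), we get $\chi p\,\sigma(1-p)=0$. Then (19) gives $p\le\sigma(p)$. These two projections have the same trace, so $\sigma(p)=p$.

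It follows that $\sigma(b)\ge\chi(1-p)$. Together with $a\,\sigma(b)=0$, $a\le\chi$ and (20), this gives $a=\chi p$. But $a$ and $\chi$ lie in $\mathcal S$, so $\chi(p-E_{\mathcal S}p)=0$. By (19), $p\in M_{\partial j}$. This holds for every $j$, so $p$ is a scalar.

The conserved elements form a von Neumann algebra, which is generated by its projections. They are therefore all scalars.

### C. Decay of correlations

*Proof of Theorem 1.* It remains to exclude oscillating modes. Suppose that $\alpha_t(x)=e^{i\omega t}x$ with $0\ne x\in M$. Then $x^*x$ and $xx^*$ are conserved, so we may assume that $x$ is unitary. The element $x^*\beta(x)$ is also conserved, so $x$ is an eigenvector of $\beta$. Since nontrivial group elements have infinite orbits, $x$ is a scalar.

By the mean ergodic theorem, each eigenspace of $\alpha_t$ in $\ell^2(W)$ is the closure of its intersection with $M$. So $\alpha_t$ has continuous spectrum on the orthogonal complement of the scalars. Wiener's lemma gives the stated limit. ∎

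*Proof of Corollary 2.* Write $C_{ij}(t)=\int e^{i\omega t}d\nu_{ij}(\omega)$. The matrix of measures $(\nu_{ij})$ is positive semidefinite. By lattice symmetry, its diagonal entries all equal one probability measure $\nu$. Hence $|\nu_{ij}|\le\nu$. Put
$$D_{q,L}(T)=\frac1{2T}\int_{\mathbb R}e^{-|t|/T}|C_{jj}(t)|^2dt=\iint\frac{d\nu(\omega)\,d\nu(\omega')}{1+T^2(\omega-\omega')^2}.$$
The same formula with $\nu_{ij}$ shows that
$$\frac1T\int_0^T|C_{ij}(t)|^2dt\le6D_{q,L}(T).$$

By (1) and the Lieb–Robinson bound, $C_{jj}(t)\to\tau(\alpha_t(s_j)s_j)$ as $q,L\to\infty$ jointly. Given $\epsilon>0$, Theorem 1 and dominated convergence give a $T_0$ such that $D_{q,L}(T_0)<\epsilon$ for all large $q$ and $L$. Since $D_{q,L}$ is nonincreasing in $T$, this bound holds for all $T\ge T_0$. That proves the first claim. The second follows from
$$\mathbb E\,q^{-L^d}\sum_n\langle n|h_j|n\rangle^2\le\nu(\{0\})\le D_{q,L}(T_0)^{1/2}.\qquad∎$$

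## V. Spectra and conserved quantities of finite systems

We now prove Theorem 3. For finite $B$, the operator $\omega=\Delta-K$ is central. We have $\mathcal M_I=M_I\,\bar\otimes\,L^\infty(\mathbb R,d\omega)$, so we may argue at almost every energy $\omega$. Let $p$ be a conserved projection and write $a_j=a_j(p)$.

### A. A dichotomy at each energy

We claim that at almost every $\omega$, either $a_j=1$ for all $j$, or $a_j\sigma_j(a_j)=0$ for all $j$.

If there is an odd cycle, all the $a_j$ coincide by Proposition 7. They then lie in $\bigcap_j\mathcal S_j=L^\infty(\mathbb R)$, and the claim follows.

Otherwise let $B_0,B_1$ be the two classes. The common value $a$ of the $a_j$ with $j\in B_0$ lies in $\mathcal M_{B_1}$. At fixed $\omega$ it is a function of the commuting signs $s_j$, $j\in B_0$. We regard it as a subset of the cube $\{\pm1\}^{B_0}$. The condition $a\,\sigma_j(a)\ne0$ means that this subset contains an edge in direction $j$.

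Take $k\in B_1$. By Proposition 7, $a=\operatorname{rs}(Q_kg_k)$. By (9), the boundary value $g_k$ has inverse
$$g_k^{-1}=Y-\sum_{l\sim k}s_l,$$
where $Y$ is affiliated with $M_{\partial k\cup\{k\}}$. So a point $x$ of the cube lies in $a$ exactly when its minimal projection annihilates $g_k^{-1}Q_k^\perp$. Let $f_x$ be the projection that prescribes only the coordinates of $x$ outside $\partial k$. The condition becomes
$$f_x\Big(Y-\sum_{l\sim k}x_l\Big)Q_k^\perp=0. \tag{21}$$
Here we cancelled the factor $\prod_{l\sim k}(1+x_ls_l)/2$. This is allowed because its expectation onto $M_{\partial k\cup\{k\}}$ is a nonzero scalar.

Suppose $a$ contains an edge in a direction $j\sim k$. Subtracting the two instances of (21) gives $f_xQ_k^\perp=0$, and then $f_xYQ_k^\perp=0$. So $a$ contains the whole face through that edge with directions $\partial k$. Applying this at every point of a face enlarges the face. By connectedness, $a$ is the whole cube.

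In that case $Q_k=1$, so $a_k=\operatorname{rs}(Q_ku_k^{-1})=1$ as well. The same argument applies with the classes exchanged, which proves the claim.

Let $\Omega(p)$ be the set of energies at which every $a_j(p)$ equals $1$.

### B. A nonzero projection occupies a positive measure of energies

Suppose that $\Omega(p)$ is null. We show that every bond is frozen for $p$, and then that $p=0$.

Fix $j$ and let $\xi=\sqrt\eta\,pR$. Call a family $\zeta_\eta$ *regular* if $\|\zeta_\eta f'_\eta\|_2\to0$ for all projections $f'_\eta\in\mathcal N$ with $\operatorname{Tr}f'_\eta\to0$. This holds whenever $E_{\mathcal N}(\zeta^*\zeta)$ converges in $L^1$. Regularity is preserved by sums, by left multiplication by $p$, and by right multiplication by $s$ or by contractions in $\mathcal N$. So $\xi(v+is)$ is regular, by (16) and (17).

Both $\mathcal N$-components of $E_{\mathcal S}(\delta p)-\rho_j(p)$ tend to zero in measure. Choose projections $f=f_\eta\in\mathcal N$, with $\operatorname{Tr}(1-f)\to0$, on which they tend to zero in norm. The region $|\omega|\le|B|+1$ has finite trace, and outside it $\delta$ has trace $O(\eta)$. Hence
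$$\|fE_{\mathcal S}(\delta p)f-\rho_j(p)\|_1\to0. \tag{22}$$

In particular $\xi f$ is regular, and therefore so is $\xi(1-f)(v+is)$. The right support of the latter lies under a projection in $\mathcal N$ of trace at most $2\operatorname{Tr}(1-f)$. So it tends to zero in $L^2$, that is,
$$\xi(1-f)s\approx i\,\xi(1-f)v .$$

Next write $a_j=a_+\Pi_++a_-\Pi_-$ with projections $a_\pm\in\mathcal N$. The dichotomy gives $a_+a_-=0$, so $a_j(s-a_++a_-)=0$. By (22),
$$\xi fs\approx\xi f(a_+-a_-).$$
Thus $j$ is frozen, with the contraction
$$n_\eta=f(a_+-a_-)f+i(1-f)v(1-f).$$

If there is an odd cycle, applying Lemma 8(a) around it gives $F_j\xi\approx-F_j\xi$. Hence $\xi\to0$ and $p=0$.

In the bipartite case, Lemma 8(b) applies to every $j$ with $I=B$, and gives $\tau(pe^{it\Delta}s_j)=0$. Summing over $j$ and differentiating at $t=0$ yields $\Delta p=0$. Then $\xi=\sqrt\eta\,(i\eta+\omega)^{-1}p$, and Lemma 8(a) says that $(F_j+F_k)p=0$ in $\ell^2(W)$. The coefficient of the identity in this vector is $2\tau(p)$. So again $p=0$.

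### C. Conclusion of the proof

Apply (14) with $I'=B$. The function $\lim E_B(\delta p)$ is $\pi$ times the density of the absolutely continuous part of the measure $\tau(p\,1_{(\cdot)}(\Delta))$. Therefore, up to null sets,
$$p\le1_\Omega(\Delta)\quad\Longrightarrow\quad\Omega(p)\subset\Omega. \tag{23}$$
If $\Omega$ is null, Sec. V B gives $1_\Omega(\Delta)=0$. This is absolute continuity.

For a general conserved projection $p$, put $p'=1_{\Omega(p)}(\Delta)$. The set $\Omega(\cdot)$ is monotone in the projection, and $\Omega(p)\cap\Omega(1-p)$ is null by (12). With (23), both $\Omega(p(1-p'))$ and $\Omega((1-p)p')$ are null. Hence $p=p'$, and every conserved element is a function of $\Delta$.

Finally, the time average of $\alpha_t(s_i)$ is conserved, so it is a function of $\Delta$. If the overlap graph is vertex-transitive, this function does not depend on $i$. Summing over $i$ shows that it is $\Delta/|B|$. Since $\tau(\Delta s_j)=1$, Theorem 3 follows. ∎

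## VI. Conclusion and outlook

At $q=\infty$, the long-time average of the energy correlator is $1/2$ for two bonds [4], $1/L$ on a ring, and zero on the infinite lattice. In the last case no nontrivial element of the bond algebra is conserved, however slowly its tails decay.

Three questions remain. First, our convergence is time-averaged and has no rate, so the diffusive law $t^{-1/2}$ anticipated for the chain in [4] is not established. Second, Theorem 1 concerns the bond algebra at infinite temperature. It does not exclude extensive charges, which are not elements of $M$ and could support ballistic transport. Third, Corollary 2 makes the long-time plateau small at large fixed $q$, but does not show that it vanishes there as $L\to\infty$.

## Appendix A: Boundary values

We prove Lemma 4, an operator version of the classical weak-type bound for Cauchy transforms. For $\lambda>0$ put $w=(1+i\lambda\Phi)^{-1}$ and $c=\Phi w$. Then $\|w\|\le1$, $1-w=i\lambda c$, and
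$$-\operatorname{Im}c=w^*(-\operatorname{Im}\Phi)w+\lambda c^*c. \tag{A1}$$

The function $c$ is bounded, analytic and covariant. The Poisson formula therefore gives
$$c(i\eta+i\eta')=\Theta_\eta c(i\eta'),\qquad \Theta_\eta=\frac1\pi\int\frac{\eta}{\omega^2+\eta^2}\,\theta_\omega\,d\omega .$$
Since $\Theta_\eta$ preserves the trace of positive operators, $\operatorname{Tr}(-\operatorname{Im}c(i\eta))$ does not depend on $\eta$. Letting $\eta\to\infty$ in (A1) bounds it by $C$. Hence $\lambda\|c\|_2^2\le C$, that is,
$$\|1-w\|_2^2\le C\lambda\qquad\text{for all }\eta>0. \tag{A2}$$

Let $f$ be the spectral projection of $|1-w|$ for $[0,\frac12]$. Then $\operatorname{Tr}(1-f)\le4C\lambda$. For $\psi$ in the range of $f$,
$$\|\Phi w\psi\|\le\frac{\|\psi\|}{2\lambda}\le\frac{\|w\psi\|}{\lambda}.$$
Because $w$ is invertible, the complement of the range projection of $wf$ has the same trace as $1-f$. So $\mu_{4C\lambda}(\Phi)\le1/\lambda$, which is the first claim.

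The maps $\Theta_\eta$ form a strongly continuous self-adjoint contraction semigroup on $L^2$. If $c_0$ is a weak limit point of $c(i\eta)$ as $\eta\downarrow0$, then $c(i\eta)=\Theta_\eta c_0$. So $c(i\eta)\to c_0$ in $L^2$, for each $\lambda$. By the first claim and (A2), the difference $\Phi-c=\Phi(1-w)$ tends to zero in measure as $\lambda\to0$, uniformly in $\eta$. Therefore $\Phi(i\eta)$ is Cauchy in measure.

Finally take $\lambda=1$. By Fatou's lemma $\operatorname{Im}c_0\in L^1$, so $\operatorname{Im}c=\Theta_\eta\operatorname{Im}c_0$ converges in $L^1$. So does $c^*c$, since $c$ converges in $L^2$. Equation (A1) gives the last claim. ∎
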